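\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[letterpaper,margin=2.2cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}

\title{Bilinear control of vacuum and saturation in a two-sidedly degenerate
chemotaxis model: The case of a large chemical background}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent We ask which regions can be emptied of cells, and which can be filled to capacity, by a bounded bilinear control acting on the chemical in an arbitrarily small open set. The model has two-sidedly degenerate diffusion, the dimension is at least two, and the sensitivity is positive between simple zeros at the densities $0$ and $1$. We allow a large constant, which exerts no force on the cells, to be added to the initial concentration. Under these conditions the answer is topological. Some controlled weak solution becomes exactly $0$ and exactly $1$ near two given smooth compact sets if and only if an isotopy carries these sets into the initial vacuum and the initial saturated region, compatibly with the masses they enclose. The time and the control can then be taken arbitrarily small, and the remaining density can be prescribed approximately, even behind empty or saturated shells that separate it from the control. Uniqueness of weak solutions is neither used nor claimed.
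\end{abstract}

\section{Introduction}
In chemotaxis, cells drift along the gradient of a chemical signal. Volume-filling models \cite{HP} take the size of the cells into account through a maximal density, normalized here to $1$. If the diffusion degenerates at both $0$ and $1$, the population can have empty regions and saturated regions, each bounded by a free boundary.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a smooth bounded connected open set, let $\Omega_c\subset\Omega$ be open and non-empty, and let $\alpha,\beta\ge0$. We consider the system studied for $d=2$ by Chamoun, Saad, Sayah and Serhal \cite{CSSS}:
\begin{equation}\label{sys}
\begin{cases}
\partial_tN-\nabla\cdot(a(N)\nabla N)+\nabla\cdot(\chi(N)\nabla C)=0,\\
\partial_tC-\Delta C=\alpha N-\beta C+fC1_{\Omega_c},
\end{cases}
\qquad\text{in }Q_T=(0,T)\times\Omega .
\end{equation}
Here $N$ is the cell density, $C$ the concentration and $f$ the control. With $\eta$ the outer normal, the boundary conditions are
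\begin{equation}\label{bc}
a(N)\nabla N\cdot\eta=\nabla C\cdot\eta=0 .
\end{equation}
In \cite{CSSS}, the set $\{a(N)=0\}$ is the main obstacle to solving the adjoint problem, and it is handled through additional hypotheses on the state. We take this set as the target instead. \emph{Where can the control put the vacuum $\{N=0\}$ and the saturated region $\{N=1\}$?} A small quadratic cost gives no answer, since it does not distinguish few cells from none.

Without control, weak solutions of degenerate volume-filling models were constructed in \cite{LW,BKU}. For various degenerate chemotaxis systems, the support can shrink initially \cite{Fi,XJMY,FH}, while the formation of dead cores is excluded in the situations treated in \cite{Bl,Bl2}. For the porous medium equation with a smooth drift, positivity persists along streamlines \cite{KZ}.

For controlled systems, \cite{CSSS} proves the existence of optimal controls. With non-degenerate diffusion, local exact controllability is proved in \cite{GZ,CG}. Tao and Yang \cite{TY} obtain small-time global controllability of a chemotaxis--fluid system to positive trajectories, with boundary controls on all the unknowns. For such models the strong maximum principle forbids a vacuum. The results closest to ours concern Lagrangian controllability. Horsin \cite{Ho} moves sets by a flow generated by a controlled heat equation, in special geometries. Glass and Horsin \cite{GH} approximately move a Jordan curve in a perfect fluid to a homotopic curve enclosing the same area.

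We know of no earlier description of the attainable degeneracy sets of a chemotaxis model. We give one when $\chi$ is positive with simple zeros at $0$ and $1$, and a large constant background of chemical is allowed. There are two difficulties. First, acting at a distance through the heat equation produces enormous uncontrolled gradients, which could pierce a vacuum beyond repair. Second, an empty or saturated shell may separate some cells from $\Omega_c$, and these gradients must not cross it. We confine the uncontrolled gradients to sets of our choice, and enlarge the vacuum using only the diffusive tail of the signal. We reach the inside of a shell by pulling the shell across a point of $\Omega_c$ and back.

Several tools are borrowed: Runge approximation for the heat equation \cite{Jo}, the use of Runge theorems in Lagrangian control \cite{GH}, Moser's lemma \cite{Mo}, and the iteration of De Giorgi and Stampacchia. The necessity part adapts the streamline principle of \cite{KZ}. The main contribution is the sufficiency part.

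The paper is organized as follows:
\begin{itemize}
\item Section 2 contains the assumptions and the results.
\item Section 3 studies the motion of the degeneracy sets and proves necessity.
\item Section 4 constructs the control.
\item Section 5 concludes and lists what remains open.
\end{itemize}

\section{Preliminaries and Main results}
As in \cite{CSSS}, we assume throughout that
\begin{equation}\label{H1}
a,\chi\in\cC^1[0,1],\qquad a(0)=a(1)=\chi(0)=\chi(1)=0,\qquad a>0\text{ on }(0,1).
\end{equation}
To construct controls we also assume
\begin{equation}\label{H2}
\chi>0\text{ on }(0,1),\qquad \chi'(0)>0>\chi'(1).
\end{equation}
The usual sensitivity $\chi(N)=N(1-N)$ satisfies \eqref{H2}.

Set $A(s)=\int_0^sa$, and let $S(t)=e^{t(\Delta-\beta)}$ be the Neumann semigroup. A \emph{density} is a measurable function $\Omega\to[0,1]$. A \emph{state} is a pair formed by a density and an element of $X=\{u\in\cC^1(\overline\Omega):\nabla u\cdot\eta=0\}$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $c$ for constants that may change from line to line.

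\begin{definition}
A \textbf{trajectory} is a family of states $(N(t),C(t))_{0\le t\le T}$ with
\[
N\in\cC_w([0,T];L^2(\Omega)),\qquad A(N)\in L^2(0,T;H^1(\Omega)),\qquad \partial_tN\in L^2(0,T;(H^1(\Omega))'),
\]
such that, for some $g\in L^\infty(Q_T)$ vanishing outside $\Omega_c$,
\begin{gather}
\int_0^T\langle\partial_tN,\varphi\rangle+\iint_{Q_T}\big(\nabla A(N)-\chi(N)\nabla C\big)\cdot\nabla\varphi=0\qquad\forall\varphi\in L^2(0,T;H^1(\Omega)),\label{wN}\\
C(t)=S(t)C(0)+\int_0^tS(t-t')(\alpha N+g)(t')\,dt'.\label{wC}
\end{gather}
It is \textbf{free} if $g=0$. It is a \textbf{weak solution} of \eqref{sys}--\eqref{bc} with control $f\in L^\infty(Q_T)$ if $C\ge0$ and $g=fC1_{\Omega_c}$.
\end{definition}

For initial concentrations in $X$, these are the weak solutions of \cite{CSSS}. Trajectories can be concatenated.

For $i\in\{0,1\}$, let $Z_i(N)$ be the largest open subset of $\Omega$ on which $N=i$ a.e. A \emph{pattern} is a pair $K=(K_0,K_1)$ of disjoint, possibly empty, compact $d$-dimensional submanifolds of $\Omega$ with smooth boundary. We also write $K$ for $K_0\cup K_1$. The \emph{faces} of $K_i$ are the connected components of $\partial K_i$. Each face divides $\Omega$ into two connected open sets, its \emph{sides}.

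A density $N$ \emph{realizes} $K$ if $K_i\subset Z_i(N)$ for $i=0,1$. We write $N\equiv_K\rho$ if $N$ and $\rho$ both realize $K$ and have the same integral over each component of $\Omega\setminus K$.

\begin{definition}
Let $N_1$ realize $K$. The pair $(N_1,K)$ is \textbf{compatible} with a density $N_0$ if $\int_\Omega N_1=\int_\Omega N_0$ and there is a diffeomorphism $h$ of $\overline\Omega$, smoothly isotopic to the identity, such that $N_0$ realizes $h(K)$ and
\begin{equation}\label{mass}
\int_D(N_1-i)=\int_{h(D)}(N_0-i)\qquad\text{for every side $D$ of every face of $K_i$, }\ i=0,1.
\end{equation}
\end{definition}

Condition \eqref{mass} says that cells do not cross a vacuum, and that free space does not cross a saturated region. Our main result is the following.

\begin{theorem}\label{main}
Assume \eqref{H1} and \eqref{H2}. Let $(N_0,C_0)$ be a state, let $(N_1,K)$ be compatible with $N_0$, and let $\eps>0$. There exist $T\in(0,\eps)$ and $M_0\ge0$ with the following property. For every $M\ge M_0$, there are a control with $\|f\|_{L^\infty(Q_T)}\le\eps$ and a weak solution of \eqref{sys}--\eqref{bc}, starting from $(N_0,C_0+M)$, such that
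\[
N(T)\equiv_KN_1\qquad\text{and}\qquad\|N(T)-N_1\|_1\le\eps .
\]
In particular $N(T)=0$ near $K_0$ and $N(T)=1$ near $K_1$. The same conclusion holds for a trajectory starting from $(N_0,C_0)$ itself, that is, for a bounded additive control with no constraint on its size or on the sign of $C$.
\end{theorem}

Compatibility is also necessary, whatever the time, the background and the bounded control.

\begin{theorem}\label{conv}
Assume \eqref{H1}, and let $(N,C)$ be any trajectory on $[0,T]$. If $N(T)$ realizes $K$, then $(N(T),K)$ is compatible with $N(0)$. If $\chi'(i)=0$, then $Z_i(N(T))\subset Z_i(N(0))$.
\end{theorem}

Fix a state $(N_0,C_0)$. Call a density \emph{attainable} if it equals $N(T)$ for some $T>0$, some $M\ge0$, some bounded control and some weak solution starting from $(N_0,C_0+M)$. By a \emph{disc} we mean a smoothly embedded closed $d$-ball in $\Omega$, of any shape.

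\begin{corollary}\label{cor}
Assume \eqref{H1} and \eqref{H2}, and set $m=\int_\Omega N_0$.
\begin{enumerate}
\item[(i)] A pattern $K$ is realized by an attainable density if and only if $(N_1,K)$ is compatible with $N_0$ for some $N_1$.
\item[(ii)] If $K_0$ and $K_1$ are non-empty finite unions of disjoint discs, this holds if and only if $Z_0(N_0)$ and $Z_1(N_0)$ are non-empty and $|K_1|<m<|\Omega|-|K_0|$.
\item[(iii)] Let $P_1,\dots,P_n$ be disjoint discs, and let $0<m_j<|P_j|$ with $\sum m_j=m$. Some attainable density is compactly supported in the union of their interiors, with mass $m_j$ in $P_j$, if and only if $N_0$ has the same property for some disjoint discs $P_1',\dots,P_n'$.
\end{enumerate}
\end{corollary}

\begin{remark}
The uniqueness condition of \cite{CSSS} is
\[
(\chi(s)-\chi(s'))^2\le c\,(s-s')(A(s)-A(s')).
\]
It implies $(\chi')^2\le ca$, hence $\chi'(0)=\chi'(1)=0$. By Theorem \ref{conv}, no bounded control can then place vacuum or saturation anywhere new. Theorem \ref{main} lies outside that uniqueness theory. It provides a triple $(N,C,f)$, as in the admissible set of \cite{CSSS}, and says nothing about other possible solutions with the same $f$.
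\end{remark}

\section{Motion of the degeneracy sets in the direct problem}
Only \eqref{H1} is assumed in this section. We use the classical Gaussian bounds for the Neumann heat kernel and its first two space derivatives. They give, on bounded time intervals and for $k=1,2$,
\begin{equation}\label{heat}
\|S(t)u\|_{\cC^k}\le ct^{-k/2}\|u\|_\infty,\qquad \|S(t)u\|_{\cC^k}\le ct^{-(k-1)/2}\|u\|_{W^{1,\infty}} .
\end{equation}
Moreover $S$ is strongly continuous on $X$. Set $W_g(t)=\int_0^tS(t-t')g(t')\,dt'$. For $t\le1$, every trajectory satisfies
\begin{equation}\label{split}
\|C(t)-S(t)C(0)-W_g(t)\|_{\cC^1}\le c\sqrt t,\qquad \|\Delta(C-W_g)\|_{L^2(Q_t)}\le c\,(1+\|C(0)\|_{H^1}).
\end{equation}
The constant does not depend on the trajectory, because $0\le N\le1$.

From \eqref{H1} we get, for every $\delta>0$,
\begin{equation}\label{lin}
A(s)\le cs^2,\qquad|\chi(s)-\chi'(0)s|\le\delta s+c_\delta A(s)\qquad(0\le s\le1).
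\end{equation}
The function $1-N$ solves \eqref{wN} with coefficients $a(1-s)$ and $-\chi(1-s)$, and the latter has derivative $\chi'(1)$ at $0$. We therefore write the proofs for $i=0$.

\subsection{Existence and stability}
\begin{proposition}
For every initial state, every $T$ and every bounded $g$ vanishing outside $\Omega_c$, there is a trajectory.
\end{proposition}
\begin{proof}
The argument is standard; compare \cite{BKU,CSSS}. Given $\delta>0$ and $n\in L^2(Q_T;[0,1])$, define $C$ by \eqref{wC} with $n$ in place of $N$. Solve the linear no-flux problem $\partial_tu=\nabla\cdot((a(n)+\delta)\nabla u-\chi(n)\nabla C)$ with the given initial density. Truncating $u$ to $[0,1]$ defines a continuous compact map, which has a fixed point $n$ by Schauder's theorem. Since $\chi(n)=0$ where $u\notin[0,1]$, testing with $u_-$ and $(u-1)_+$ gives $u=n=:u_\delta$.

Testing with $A(u_\delta)+\delta u_\delta$ bounds this function in $L^2(H^1)$, and $\partial_tu_\delta$ in $L^2((H^1)')$. Along a subsequence, $u_\delta\to N$ in $\cC([0,T];(H^1)')$. Hence $\iint(A(u_\delta)-A(N))(u_\delta-N)\to0$. As $A$ is strictly increasing, $u_\delta\to N$ in measure, and we pass to the limit.
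\end{proof}

We use the following form of the chain rule of Alt and Luckhaus \cite{AL}. Let $u$ be bounded and weakly continuous in time, with $\partial_tu\in L^2((H^1)')$. Let $F\in\cC^1$ be convex with $F'(u)\in L^2(H^1)$, and let $\zeta\ge0$ be Lipschitz. Then, for every $t$,
\begin{equation}\label{chain}
\Big[\int_\Omega F(u)\zeta\Big]_0^t\le\int_0^t\langle\partial_tu,F'(u)\zeta\rangle+\iint_{Q_t}F(u)\partial_t\zeta .
\end{equation}
For a.e.\ $t$ this follows by applying the convexity inequality to backward difference quotients. Weak lower semicontinuity extends it to every $t$.

\begin{proposition}\label{stab}
Let $\rho:[0,T]\times\overline\Omega\to(0,1)$ be smooth, and constant near $\partial\Omega$. Every trajectory satisfies
\[
\|N(T)-\rho(T)\|_1\le\|N(0)-\rho(0)\|_1+\big\|\partial_t\rho-\Delta A(\rho)+\nabla\cdot(\chi(\rho)\nabla C)\big\|_{L^1(Q_T)} .
\]
\end{proposition}
\begin{proof}
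Apply \eqref{chain} with $u=N-\rho$, $\zeta=1$, $F(0)=0$ and $F'(u)=\max(-1,\min(u/\delta,1))$. Let $\tilde N$ be the truncation of $N$ to a compact subinterval of $(0,1)$ whose interior contains the range of $\rho$. It is a Lipschitz function of $A(N)$, so $\tilde u=\tilde N-\rho\in L^2(H^1)$. For small $\delta$ we have $F'(u)=F'(\tilde u)$. The difference of the fluxes contributes
\[
-\frac1\delta\iint_{\{|\tilde u|<\delta\}}\Big(a(N)\nabla\tilde u+(a(N)-a(\rho))\nabla\rho-(\chi(N)-\chi(\rho))\nabla C\Big)\cdot\nabla\tilde u\le c\iint_{\{0<|\tilde u|<\delta\}}|\nabla\tilde u| .
\]
The right-hand side tends to $0$ with $\delta$.
\end{proof}

\subsection{Clearing of a moving region}
The next proposition turns an approximate vacuum into an exact one. A \emph{modulus} is a non-decreasing function $\varpi$ with $\varpi(0)=\varpi(0^+)=0$.

\begin{proposition}\label{clear}
Let $\tau_0\le1$ and $B>0$. Let $\psi$ be Lipschitz on $[0,\tau_0]\times\overline\Omega$ and non-positive near $\partial\Omega$, with $D_x^2\psi$ bounded on $L=\{0<\psi<1\}$. There exist $e_*>0$ and a modulus $\varpi$ with the following property. If a trajectory on $[0,\tau]$, $\tau\le\tau_0$, satisfies
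\[
|\nabla C|\le B\ \text{ and }\ \partial_t\psi+\chi'(i)\nabla C\cdot\nabla\psi\le-1\ \text{ a.e.\ in }L\cap Q_\tau,\qquad\iint_{L\cap Q_\tau}|N-i|\le e_*,
\]
then
\[
\sup_{t\le\tau}\int_{\{\psi(t)\ge1\}}|N(t)-i|\le\varpi(m_0),\qquad\text{where }m_0=\int_{\{\psi(0)>0\}}|N(0)-i| .
\]
\end{proposition}
\begin{proof}
Set $s_j=(1-2^{-j})/2$ and $L_j=\{s_j<\psi<1-s_j\}\cap Q_\tau$. Let $e_j(t)$ be the integral of $N(t)$ over the time slice of $L_j$, and let $Y_j=m_0+\|e_j\|_{L^2(0,\tau)}$.

Let $\xi$ be a cut-off equal to $1$ on $L_{j+1}$ and to $0$ outside $L_j$, with Lipschitz constant $c2^j$. Use \eqref{chain} with $u=N$, $F(s)=\int_0^sA$ and $\zeta=\xi^2$. Since $F(N)+A(N)+|\chi(N)|\le cN$, Young's inequality gives $\iint\xi^2|\nabla A(N)|^2\le c4^jY_j$.

For $k\in(0,1]$, the function $w=\xi(A(N)-A(k))_+$ therefore satisfies $\iint|\nabla w|^2\le c4^jY_j$. Also $|\{w(t)\ne0\}|\le e_j(t)/k$. The embedding $W_0^{1,1}\subset L^{d/(d-1)}$ and H\"older's inequality give
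\[
\|w(t)\|_1\le c\,(e_j(t)/k)^{1/2+1/d}\|\nabla w(t)\|_2 .
\]
By \eqref{lin}, $\min(A(N),A(k))\le ckN$. Integrating in time and taking $k=Y_j^{1/(2d)}$, we get
\begin{equation}\label{gain}
\iint_{L_{j+1}}A(N)\le ckY_j+c2^jk^{-1}Y_j^{1+1/d}\le c2^jY_j^{1+1/(2d)} .
\end{equation}
This choice of $k$ requires $0<Y_j\le1$, but the final bound is trivial otherwise.

Now test \eqref{wN} with $z(\psi)$, where $z$ is smooth and non-decreasing, $z=0$ below $s_{j+1}$, $z=1$ above $s_{j+2}$, and $|z'|+|z''|\le c4^j$. By \eqref{lin},
\[
\Big[\int_\Omega Nz(\psi)\Big]_0^t\le\iint_{Q_t}Nz'(\psi)\big(\partial_t\psi+\chi'(0)\nabla C\cdot\nabla\psi+\delta B|\nabla\psi|\big)+c_\delta4^j\iint_{L_{j+1}}A(N).
\]
Fix $\delta$ with $\delta B|\nabla\psi|\le1$. The first term is then non-positive, and \eqref{gain} yields
\[
\sup_t\int_{\{\psi(t)\ge s_{j+2}\}}N(t)\le m_0+c8^jY_j^{1+1/(2d)},\qquad Y_{j+2}\le2m_0+c8^jY_j^{1+1/(2d)} .
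\]
For even $j$, define $y_0=m_0+(|\Omega|e_*)^{1/2}$ and $y_{j+2}=2m_0+c8^jy_j^{1+1/(2d)}$. Then $Y_j\le y_j$, and each $y_j$ is a continuous increasing function of $m_0$. If $e_*$ is small enough, this superlinear recursion gives $y_j\to0$ when $m_0=0$. Thus $\varpi=\inf_{j\ge2}y_j$ is the required modulus.
\end{proof}

\begin{corollary}\label{fsp}
Let $F\subset U\subset\Omega$, with $F$ compact and $U$ open, and let $B>0$. There are $\tau_0>0$, a neighbourhood $F'$ of $F$ and a modulus $\varpi$ such that
\[
\sup_{t\le\tau}\int_{F'}|N(t)-i|\le\varpi\Big(\int_U|N(0)-i|\Big)
\]
for every trajectory of duration $\tau\le\tau_0$ with $|\nabla C|\le B$ on $(0,\tau)\times(U\setminus F)$.
\end{corollary}
\begin{proof}
Take $\psi_0\in\cC_c^\infty(U)$ equal to $2$ on a neighbourhood $F'$ of $F$, and set $\Lambda=1+|\chi'(i)|B\|\nabla\psi_0\|_\infty$. Apply Proposition \ref{clear} to $\psi=\psi_0-\Lambda t$ on $[0,1/\Lambda]$. Its smallness hypothesis holds as soon as $\tau|\Omega|\le e_*$.
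\end{proof}

\subsection{Proof of Theorem \ref{conv}}
Let $B=\|\nabla C\|_{L^\infty(Q_T)}$. The field $b_i=\chi'(i)\nabla C$ is continuous and tangent to $\partial\Omega$. By \eqref{wC} and \eqref{heat},
\[
|b_i(t,x)-b_i(t,y)|\le\ell(t)\mu(|x-y|),\qquad\ell(t)=ct^{-1/2},\quad\mu(r)=r\big(1+\log_+(1/r)\big).
\]
By Osgood's theorem, $b_i$ has a flow $\Phi^i_{t,s}$ of homeomorphisms of $\Omega$. We claim that
\begin{equation}\label{transport}
Z_i(N(t))\subset\Phi^i_{t,s}\big(Z_i(N(s))\big)\qquad(s\le t).
\end{equation}
This contains the last assertion of the theorem.

Let $x_0\in\Omega\setminus Z_0(N(s))$ and $x(t)=\Phi^0_{t,s}(x_0)$. Let $r$ solve $r'=\ell\mu(r)+\delta B$ with $r(s)=\delta$. Then $r\to0$ uniformly as $\delta\to0$. Set $u=(r^2-|x-x(t)|^2)_+$ and $\zeta=u^3$, which is compactly supported in $\Omega$ for small $\delta$. We compute
\[
\partial_t\zeta+b_0\cdot\nabla\zeta\ge6\delta Bru^2\ge\delta B|\nabla\zeta|,\qquad\Delta\zeta=24r^2u-(24+6d)u^2 .
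\]
Since $r\ge\delta$, it follows that $\Delta\zeta-c_\delta B|\nabla\zeta|\ge-c'_\delta\zeta$. By \eqref{wN} and \eqref{lin},
\[
\frac d{dt}\int_\Omega N\zeta\ge\int_\Omega A(N)\big(\Delta\zeta-c_\delta B|\nabla\zeta|\big)\ge-c''_\delta\int_\Omega N\zeta .
\]
The integral is positive at time $s$, so it stays positive. Letting $\delta\to0$, we see that $N(t)$ has positive mass in every ball around $x(t)$. This proves \eqref{transport}.

The tubes $\mathcal T_i=\{(t,\Phi^i_{t,T}(x)):x\in Z_i(N(T))\}$ are relatively open in $[0,T]\times\Omega$. By \eqref{transport}, $N(t)=i$ on each slice of $\mathcal T_i$, so the two tubes are disjoint. Choose smooth cut-offs $\vartheta_i$, compactly supported in $\mathcal T_i$ and equal to $1$ on the streamlines ending in $K_i$.

Approximate $\vartheta_0b_0+\vartheta_1b_1$ uniformly by a smooth field, compactly supported in $\Omega$. Let $h_t$ be its flow, with $h_T=\mathrm{id}$. By Osgood's lemma, $(t,h_t(x))\in\mathcal T_i$ for all $t$ and all $x\in K_i$ if the approximation is close enough. Hence $N(0)$ realizes $h_0(K)$.

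Finally, let $D$ be a side of a face of $K_i$. Take a smooth $\zeta_0$ equal to $1_D$ outside a thin neighbourhood of that face, and set $\zeta=\zeta_0\circ h_t^{-1}$. The derivatives of $\zeta$ are supported in $\mathcal T_i$, where $N-i$ and the flux vanish. Thus $\int_\Omega(N-i)\zeta$ is constant in time, which is \eqref{mass} with $h=h_0$.\qed

\begin{remark}
If $M$, $T$ and $\|f\|_{L^\infty}$ stay bounded, so does $\nabla C$. By \eqref{transport}, the sets $Z_i$ then advance at bounded speed. Hence the large background cannot be removed from the bilinear statement in Theorem \ref{main}.
\end{remark}

\begin{remark}\label{Lp}
Theorem \ref{conv} fails for controls that are only in $\bigcap_{p<\infty}L^p(Q_T)$. Take $d=2$, $a(s)=\chi(s)=s(1-s)$ and $\{|x|\le R\}\subset\Omega_c$. Let $\theta(t)=\operatorname{sgn}(t-1)e^{-1/|t-1|}$, let $r=|x|$, and let $T$ be slightly larger than $1$.

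Choose a radial $N$ of constant mass, equal to $1/2$ for $t$ near $0$ and for $r\ge R/2$. Require that $N=(r^2-\theta)_+$ near the set $\{t\ge1,\ r^2\le\theta(t)\}$, and that $N$ be smooth with values in $(0,1)$ outside this set. The first equation of \eqref{sys} holds if, wherever $N>0$,
\[
\partial_rC=\partial_rN-\frac1{r\chi(N)}\int_0^r\partial_tN\,r'dr' .
\]
Near that set, this reads
\[
\partial_rC=2r+\frac{\theta'r}{2q\,(1+\theta-r^2)},\qquad q=\max(r^2-\theta,r^2,\theta)\ge\tfrac12(r^2+|\theta|),
\]
and we use the same formula where $N=0$. For $r\ge R$, let $C$ solve $C'+\beta C=\alpha/2$, with $C(0)$ so large that $C\ge1$ everywhere.

Near the set above, $|\Delta C|\le c+c|\theta'|/q$. This lies in every $L^p$, $1<p<\infty$, because $\int|\theta'|^p|\theta|^{1-p}dt<\infty$. Also $|\partial_tC|\le c\,(1+|\theta''\log|\theta||+\theta'^2/|\theta|)$ is bounded. So $f=(\partial_tC-\Delta C+\beta C-\alpha N)/C$ lies in all these spaces and is supported in $\Omega_c$. It creates an open vacuum from a constant state.
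\end{remark}

\section{Construction of the control}
We now assume \eqref{H1} and \eqref{H2}. We work with trajectories, and return to the bilinear control at the end.

A trajectory \emph{preserves} $K$ if, for $i=0,1$, there is a neighbourhood of $K_i$ on which $N(t)=i$ for all $t$. In that case $N(t)\equiv_KN(0)$. Indeed, the flux vanishes on $K$, and we may test \eqref{wN} with a smooth function equal to $1$ on one component of $\Omega\setminus K$ and to $0$ on the others.

\subsection{Changing the concentration at a distance}
In this subsection, $O\Subset\Omega$ is a connected open set that meets $\Omega_c$, and $\phi\in\cC_c^\infty(O)$. We begin with a Runge-type statement, proved by the usual duality argument.

\begin{proposition}\label{runge}
For all $\tau,\delta>0$, there is $g\in\cC_c^\infty((0,\tau)\times(O\cap\Omega_c))$ such that $|\nabla W_g|\le\delta$ on $[0,\tau]\times(\overline\Omega\setminus O)$ and $\|W_g(\tau)-\phi\|_{\cC^1}\le\delta$.
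\end{proposition}
\begin{proof}
Let $\Sigma=([0,\tau]\times(\overline\Omega\setminus O))\cup(\{\tau\}\times\overline\Omega)$, and set $\mathcal Rg=(W_g,\nabla W_g)|_\Sigma\in\cC(\Sigma)^{1+d}$. Let $\nu$ be a continuous linear form that vanishes on $\mathcal Rg$ for all $g\in\cC_c^\infty((0,\tau)\times(O\cap\Omega_c))$. Then $p:g\mapsto\nu(\mathcal Rg)$ is a distribution on $(0,\tau)\times O$.

If $g=(\partial_t-\Delta+\beta)\varphi$ with $\varphi\in\cC_c^\infty((0,\tau)\times O)$, then $W_g=\varphi$ and $\mathcal Rg=0$. So $p$ solves the adjoint heat equation, and is smooth and analytic in $x$. It vanishes for $x\in O\cap\Omega_c$, hence everywhere.

By the Hahn--Banach theorem, it therefore suffices to find $g\in\cC_c^\infty((0,\tau)\times O)$ satisfying the two bounds with $\delta/2$. Take $g=\theta(t)\phi(x)$, where $\theta\ge0$ has integral $1$ and concentrates at $t=\tau$. Then $W_g(t)-\phi\int_0^t\theta\to0$ in $\cC^1$, uniformly in $t$.
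\end{proof}

We have no useful bound for $\nabla W_g$ inside $O$. The constraint $0\le N\le1$ compensates for this.

\begin{proposition}\label{imprint}
Let $(N^0,C^0)$ be a state, let $N^0$ realize a pattern $K$ disjoint from $\overline O$, and let $\eps>0$. There is a trajectory from $(N^0,C^0)$, of duration less than $\eps$, which preserves $K$ and ends within $\eps$ of $(N^0,C^0+\phi)$ in $L^1\times\cC^1$.
\end{proposition}
We call this operation \emph{adding} $\phi$.
\begin{proof}
\emph{Step 1: weak approximation.} For small $r$, a partition of unity gives $\phi=\sum_{k=1}^n\phi_k$, with $\phi_k\in\cC_c^\infty(B(x_k,r))$, $B(x_k,2r)\subset O$ and $n\le cr^{-d}$. Join $B(x_k,r)$ to $\Omega_c$ by a thin tube in $O$, and call the union $O_k$. Since $d\ge2$, the tube can have arbitrarily small volume. We can therefore find $\vartheta_k\in\cC_c^\infty(\Omega;[0,1])$ with
\[
\vartheta_k=1\text{ on }O_k,\qquad\int_\Omega\vartheta_k|x-x_k|\le cr^{d+1}.
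\]
Apply in succession the controls of Proposition \ref{runge} for $(O_k,\phi_k)$, with $\delta=r/n$ and durations $\tau_k\le r/n$. Take $\tau_k$ small, depending on the current state. By \eqref{split}, stage $k$ then changes $C$ by $\phi_k$ up to an error $2r/n$ in $\cC^1$. During the stage, $\nabla C$ varies by at most $2r/n$ outside $O_k$.

Let $\zeta\in\cC_c^\infty(\Omega)$ with $\|\zeta\|_{\cC^2}\le1$. The function $\zeta_k=\zeta-\vartheta_k(\zeta-\zeta(x_k))$ is constant on $O_k$. So, during stage $k$,
\[
\frac d{dt}\int_\Omega N\zeta_k=\int_{\Omega\setminus O_k}A(N)\Delta\zeta_k+\chi(N)\nabla C\cdot\nabla\zeta_k
\]
is bounded independently of $\tau_k$ and $\zeta$. Moreover $\|\zeta-\zeta_k\|_1\le cr^{d+1}$. For small $\tau_k$, the stage thus changes $\int N\zeta$ by at most $cr^{d+1}$, and all the stages together change it by at most $cr$.

As $r\to0$, the final concentrations converge to $C^0+\phi$ in $\cC^1$. The final densities converge to $N^0$ weakly in $L^2$, hence strongly in $(H^1)'$.

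\emph{Step 2: strong approximation.} Continue with a free trajectory $(N_r,C_r)$, restarting the clock. For $t\le1$, $\nabla C_r$ is bounded uniformly in $r$. By \eqref{chain}, $A(N_r)$ is bounded in $L^2(H^1)$, and so $\partial_tN_r$ is bounded in $L^2((H^1)')$.

Choose positive $\delta_r\to0$ with $\|N_r(0)-N^0\|_{(H^1)'}\le\delta_r$. Since $\int_{\delta_r^2}^{\delta_r}dt/t=|\log\delta_r|$, there is $t_r\in(\delta_r^2,\delta_r)$ such that $n_r=N_r(t_r)$ satisfies
\[
t_r\|A(n_r)\|_{H^1}^2\le c/|\log\delta_r|,\qquad\|n_r-N^0\|_{(H^1)'}\le\delta_r+c\sqrt{t_r}\le c\sqrt{t_r}.
\]
Hence $\int A(n_r)(n_r-N^0)\to0$. Also $\int A(N^0)(n_r-N^0)\to0$ by weak convergence. As $A$ is strictly increasing, $n_r\to N^0$ in $L^1$.

We stop at $t_r$, where $C_r(t_r)\to C^0+\phi$ by \eqref{split}. The total duration tends to $0$, and $\nabla C$ is bounded outside $O$ uniformly in $r$. By Corollary \ref{fsp}, $K$ is preserved for small $r$.
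\end{proof}

\subsection{Rearrangement of the cells outside a pattern}
\begin{proposition}\label{rearr}
Let $G$ be a component of $\Omega\setminus K$ that meets $\Omega_c$. Let $(N^0,C^0)$ be a state, and let $\rho\equiv_KN^0$ with $\rho=N^0$ outside $G$. For every $\eps>0$, there is a trajectory from $(N^0,C^0)$, of duration less than $\eps$, which preserves $K$ and ends within $\eps$ of $(\rho,C^0)$ in $L^1\times\cC^1$.
\end{proposition}
\begin{proof}
\emph{Step 1: a reference path.} We construct a smooth path $\rho_\sigma:\overline\Omega\to(0,1)$, $\sigma\in[0,1]$, constant near $\partial\Omega$, and a piecewise constant path $\phi_\sigma\in\cC_c^\infty(G)$, such that
\begin{equation}\label{ref}
\|\rho_0-N^0\|_1+\|\rho_1-\rho\|_1+\int_0^1\|E_\sigma\|_1\,d\sigma<\frac\eps2,\qquad E_\sigma=\partial_\sigma\rho_\sigma+\nabla\cdot(\chi(\rho_\sigma)\nabla\phi_\sigma).
\end{equation}
Choose a smooth connected $G'\Subset G$ with $|G\setminus G'|$ small. Approximate $N^0$ and $\rho$ in $L^1(G')$ by smooth $r_0,r_1:\overline{G'}\to(0,1)$ with equal integrals, and set $r_\sigma=(1-\sigma)r_0+\sigma r_1$. By \eqref{H2}, the Neumann problem $\nabla\cdot(\chi(r_\sigma)\nabla\phi)=r_0-r_1$ has a solution in $H^2(G')$.

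Smooth functions with zero normal derivative approximate this solution in $H^2$. For a fixed function, the residual is continuous in $\sigma$. By compactness of $[0,1]$, we obtain a piecewise constant family $\phi_\sigma$ of such functions with uniformly small residual in $L^1(G')$. Extend them to elements of $\cC_c^\infty(G)$.

Let $\zeta\in\cC_c^\infty(G';[0,1])$ be a fixed function of $\operatorname{dist}(x,\partial G')/\delta$, equal to $1$ outside the boundary layer of width $\delta$. Let $r\in\cC_c^\infty(\Omega\setminus\overline G;[0,1])$ approximate $N^0$ outside $G$, and set $\rho_\sigma=\zeta r_\sigma+r$. Then $E_\sigma=0$ outside $G'$. In the layer, $E_\sigma$ is bounded independently of $\delta$, because the Neumann condition bounds $\nabla\zeta\cdot\nabla\phi_\sigma$. This gives \eqref{ref} for small $\delta$. Finally, replace $\rho_\sigma$ by $\delta'+(1-2\delta')\rho_\sigma$, with $\delta'>0$ so small that \eqref{ref} persists.

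\emph{Step 2: following the path.} Let $\phi_\sigma=\phi$ on $(\sigma_0,\sigma_0+l)$, and let $(N^*,C^*)$ be the current state. Fix a connected open $O\Subset G$ that contains $\operatorname{supp}\phi$ and meets $\Omega_c$. Fix a pattern $K^+$, realized by $N^*$ and disjoint from $\overline O$, which contains $K$ in its interior.

For large $\lambda$, add $\lambda\phi$ with error and duration at most $1/\lambda$, preserving $K^+$. Then run a free trajectory for the time $l/\lambda$. During this run $C=\lambda\phi+v$, and
\[
\lambda(S(t)\phi-\phi)=\lambda\int_0^tS(t')(\Delta-\beta)\phi\,dt' .
\]
By this identity and the linear estimates \eqref{split}, $v$ is bounded in $\cC^1$ and $\Delta v$ is bounded in $L^2(Q_{l/\lambda})$, uniformly in $\lambda$. Moreover $v(l/\lambda)\to C^*+l(\Delta-\beta)\phi$ in $\cC^1$.

For large $\lambda$, the run preserves $K$ by Corollary \ref{fsp}. Proposition \ref{stab}, applied to $\rho_{\sigma_0+\lambda t}$, gives
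\[
\|N(l/\lambda)-\rho_{\sigma_0+l}\|_1\le\|N^*-\rho_{\sigma_0}\|_1+\int_{\sigma_0}^{\sigma_0+l}\|E_\sigma\|_1\,d\sigma+O(\lambda^{-1/2}).
\]
Now add $-\lambda\phi-l(\Delta-\beta)\phi\in\cC_c^\infty(O)$, preserving $K$. This brings the concentration back as close to $C^*$ as we wish. Repeating this on each of the finitely many intervals and using \eqref{ref} proves the proposition.
\end{proof}

\subsection{Case of a component that meets the control domain}
A \emph{configuration} is a pair $(\rho,K)$ in which $\rho$ realizes $K$. We write $(\rho,K)\to(\rho',K')$ if the following holds. From every state $(N^0,C^0)$ with $N^0\equiv_K\rho$, and for every $\eps>0$, there is a trajectory of duration less than $\eps$ whose final density $N'$ satisfies
\[
N'\equiv_{K'}\rho',\qquad\|N'-\rho'\|_1\le\|N^0-\rho\|_1+\eps .
\]
This relation is transitive. We write $\sim$ when it holds in both directions. Allowing zero duration, we have
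\begin{equation}\label{forget}
(\rho,K')\to(\rho,K)\qquad\text{if }K_0\subset K_0'\text{ and }K_1\subset K_1' .
\end{equation}

A \emph{collar} on a face $\gamma$ is the image $\cA\subset\Omega$ of a smooth embedding of $\gamma\times[0,1]$ that sends $\gamma\times\{0\}$ to $\gamma$, with $\cA\cap\partial K=\gamma$. It \emph{lies in} the component of $\Omega\setminus\partial K$ that contains $\cA\setminus\gamma$.

Let $G$ be a component of $\Omega\setminus K$. A \emph{move in $G$} leads from $(\rho,K)$ to a configuration $(\rho',K')$ such that:
\begin{itemize}
\item $\rho'=\rho$ outside $G$, and $\int_G\rho'=\int_G\rho$;
\item either $K'=K$, or $K'$ is obtained by attaching to some $K_i$, on one of its faces, a collar lying in $G$.
\end{itemize}

\begin{proposition}\label{sweep}
If $G$ meets $\Omega_c$, then $(\rho,K)\sim(\rho',K')$ for every move in $G$.
\end{proposition}
\begin{proof}
It suffices to prove the forward relation. The reverse one then follows from \eqref{forget} and a move that does not change $K$.

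Let $(N^0,C^0)$ be a state with $N^0\equiv_K\rho$. The density $\tilde\rho=\rho'1_G+N^01_{\Omega\setminus G}$ satisfies $\tilde\rho\equiv_{K'}\rho'$ and $\|\tilde\rho-\rho'\|_1\le\|N^0-\rho\|_1$. So we may assume that $\rho'=N^0$ outside $G$, and aim at an error $\eps$. If $K'=K$, Proposition \ref{rearr} applies.

Suppose now that a collar $\cA$ is attached on a face $\gamma$ of $K_0$. For a face of $K_1$, exchange the roles of $N$ and $1-N$, and change the sign of $\phi_0$ below.

\emph{Step 1: geometry.} Extend $\cA$ to a compact set $\cU\cong\gamma\times[-3,4]$ contained in $Z_0(\rho')$. With $s$ the second coordinate, we arrange that
\[
\cA=\{0\le s\le1\},\qquad\{s<0\}\subset\operatorname{int}K_0,\qquad\{s>0\}\subset G .
\]
Sets defined by conditions on $s$ are always subsets of $\cU$.

Let $K^+$ be $K$ with thin outer collars, disjoint from $\cU$, on all faces except $\gamma$. We choose them so that $N^0$ and $\rho'$ realize $K^+$, and so that $G\setminus K^+$ meets $\Omega_c$. The pattern $K^-=K\setminus\{s>-1/2\}$ lies in the interior of $K^+$.

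\emph{Step 2: a potential whose gradient enters $K_0$.} Let $\phi_0$ be Lipschitz, supported in $\{0\le s\le3\}$, and equal to $s$ on $\{0\le s\le5/2\}$. We claim that, for some $\kappa,t_0>0$,
\begin{equation}\label{kink}
\chi'(0)\nabla S(t)\phi_0\cdot\nabla s\ge2\kappa\qquad\text{if }0<t\le t_0\text{ and }-\sqrt t\le s\le2 .
\end{equation}
Let $\Gamma_t$ be the heat kernel of $\mathbb R^d$. Multiplied by a cut-off in $\cC_c^\infty(\Omega)$ equal to $1$ near $\cU$, the function $e^{-\beta t}\Gamma_t*\phi_0$ solves the Neumann problem with a bounded source. So it differs from $S(t)\phi_0$ by $O(\sqrt t)$ in $\cC^1(\cU)$. Hence, uniformly on $\{-1\le s\le2\}$,
\[
\nabla S(t)\phi_0(x)\cdot\nabla s(x)=|\nabla s(x)|^2\int_{\{s>0\}}\Gamma_t(x-y)\,dy+o(1)\qquad(t\to0).
\]
If $s(x)\ge-\sqrt t$, then $\{s>0\}$ contains a ball of radius $\sqrt t$ within distance $c\sqrt t$ of $x$. The integral is then bounded below, which proves \eqref{kink}.

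\emph{Step 3: the trajectory.} We choose parameters in the following order. First take a small $\tau\le t_0$ and set $\lambda=4/(\kappa\tau)$. Next take a small $w>0$ and set $t_1=4w^2<\tau$. Then take $\phi\in\cC_c^\infty(\{0<s<3\})$, with $\|\phi\|_{W^{1,\infty}}\le c$, so close to $\phi_0$ in $L^\infty$ that
\begin{equation}\label{kink2}
\chi'(0)\lambda\nabla S(t)\phi\cdot\nabla s\ge4/\tau\qquad\text{if }t_1\le t\le\tau\text{ and }-2w\le s\le2 .
\end{equation}
This is possible by \eqref{heat} and \eqref{kink}. Last, take a small $\delta\in(0,1)$.

Apply Proposition \ref{rearr} to $K^+$, and then add $\lambda\phi$. In an arbitrarily short time, and preserving $K^+$, we reach a state within $\delta$ of $(\rho',C^0+\lambda\phi)$. From there, restart the clock and run a free trajectory on $[0,\tau]$.

Along this run, $C=\lambda S(t)\phi+v$. The norms of $v$ in $\cC^1$ and of $\Delta v$ in $L^2(Q_\tau)$ are bounded independently of the parameters. Outside $\{-1/4<s<13/4\}$, the Gaussian bounds make $\lambda S(t)\phi$ exponentially small in $\cC^2$ as $\tau\to0$. So $|\nabla C|\le B$ there, with $B$ independent of the parameters, and $|\nabla C|\le B+c\lambda$ everywhere. For $\tau$ small, independently of $w$, $\phi$ and $\delta$, we obtain three facts.
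\begin{enumerate}
\item[(a)] The run preserves $K^-$. Use Corollary \ref{fsp} with $U=\operatorname{int}K_i^+\setminus\{s\ge-1/4\}$.
\item[(b)] $\sup_t\int_{\{-2\le s\le7/2\}}N(t)\le\varpi(\delta)$. Use Corollary \ref{fsp} with $U=\operatorname{int}\cU$, where $\rho'=0$.
\item[(c)] $\|N(\tau)-\rho'\|_1\le\eps/2+\delta$. To see this, fix $r\in\cC_c^\infty(\Omega\setminus\cU;[0,1])$ with $\|r-\rho'\|_1<\eps/8$. Apply Proposition \ref{stab} to $\delta'+(1-2\delta')r$. On $\cU$ the residual is $\chi(\delta')\Delta C$, which vanishes as $\delta'\to0$. Outside $\cU$ its $L^1$ norm is at most $c_r\sqrt\tau$.
\end{enumerate}

\emph{Step 4: the collar becomes exactly empty.} Let $\sigma$ be affine on $[0,t_1]$ and on $[t_1,\tau]$, with $\sigma(0)=0$, $\sigma(t_1)=-w$ and $\sigma(\tau)=2$. Set $\Lambda=1+\chi'(0)B\|\nabla s\|_\infty$, and define
\[
\psi=\Big(\min\Big\{\frac{\sigma(t)-s}w,\ s+2-\Lambda t\Big\}\Big)_+\ \text{ on }\cU,\qquad\psi=0\ \text{ elsewhere}.
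\]
We may assume that $\Lambda\tau\le1/4$ and $w\le1/8$. Then $\{0<\psi<1\}$ consists of two disjoint layers.

The first layer, $\{0<s+2-\Lambda t<1\}$, lies in $\{s<-3/4\}$, where $|\nabla C|\le B$. The differential inequality of Proposition \ref{clear} holds there by the choice of $\Lambda$.

On the second layer, $\{\sigma-w<s<\sigma\}$, it suffices to check that
\[
\sigma'+1\le\chi'(0)\nabla C\cdot\nabla s .
\]
For $t<t_1$, this holds when $w$ is small, since $\sigma'=-1/(4w)$ and $|\nabla C|\le B+c\lambda$. For $t>t_1$, we have $\sigma'\le3/\tau$ when $w$ is small. By \eqref{kink2} the right-hand side is at least $4/\tau-c$, so the inequality holds for small $\tau$.

The function $\psi$ and the bound on $\nabla C$ do not depend on $\delta$. By (b), the smallness hypothesis of Proposition \ref{clear} therefore holds for small $\delta$. Moreover $m_0=0$, because $\{\psi(0)>0\}\subset K_0$. Hence $N(\tau)=0$ on $\{-3/4\le s\le3/2\}$.

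Together with (a), this shows that $N(\tau)$ realizes $K'$. The whole trajectory preserves $K^-$, so $N(\tau)\equiv_{K^-}\rho'$. The patterns $K'$ and $K^-$ differ by a collar on which both densities vanish, so $N(\tau)\equiv_{K'}\rho'$. Fact (c) completes the proof.
\end{proof}

\subsection{Case of a component separated from the control domain}
\begin{proposition}\label{all}
The relation $(\rho,K)\sim(\rho',K')$ holds for every move, in every component $G$.
\end{proposition}
\begin{proof}
Call the components of $\Omega\setminus\partial K$ \emph{regions}. They are the vertices of a finite tree whose edges are the faces. The \emph{depth} of the move is the distance in this tree from $G$ to the nearest region $P$ that meets $\Omega_c$. We argue by induction on the depth. Depth $0$ is Proposition \ref{sweep}.

Suppose the depth is positive. Let $p\in P\cap\Omega_c$, and let $\gamma\subset\partial K_i$ be the first face on the path from $P$ to $G$. There is a collar $\cA$ on $\gamma$, lying in $P$, which contains $p$ in its interior and has arbitrarily small volume. To obtain it, take a thin collar and join one of its interior points to $p$ by an arc in $P$. Then push that point to $p$ by a diffeomorphism supported in a thin tube around the arc.

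\emph{Case 1: $P$ is a component of $\Omega\setminus K$.} Since $\rho=i$ near $\gamma$, there is a ball $D\Subset P$ on which $\rho=i$. Choose $\cA$ with a neighbourhood $V$ that stays away from the other faces and satisfies $|V|<|D|/2$. Replace $\rho$ by $i$ on $V\cap P$, and restore the mass by a suitable constant value in $[0,1]$ on $D\setminus V$. Attach $\cA$ to $K_i$. This is a move in $P$, of depth $0$; call its result $(\tilde\rho,\tilde K)$.

Since $P\ne G$, the same modification applies to $(\rho',K')$, and gives $(\tilde\rho',\tilde K')$. The passage from $(\tilde\rho,\tilde K)$ to $(\tilde\rho',\tilde K')$ is a move in $G$. Its depth is smaller, because $p$ now lies in the next region of the path. Thus
\[
(\rho,K)\sim(\tilde\rho,\tilde K)\sim(\tilde\rho',\tilde K')\sim(\rho',K').
\]

\emph{Case 2: $P\subset K_i$.} Let $\tilde K$ be obtained by replacing $K_i$ with $\overline{K_i\setminus\cA}$. Attaching $\cA$ again is a move in the component of $\Omega\setminus\tilde K$ that contains $p$. Hence $(\rho,K)\sim(\rho,\tilde K)$.

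If the given move attaches a collar $\cA'$ on $\gamma$ itself, then $\cA\cup\cA'$ is a collar. The passage from $(\rho,\tilde K)$ to $(\rho',K')$ is then a move of depth $0$, and we are done.

Otherwise $\gamma$ is still a face of $K'$. Remove $\cA$ from $K'$ too, obtaining $(\rho',\tilde K')\sim(\rho',K')$. The passage from $(\rho,\tilde K)$ to $(\rho',\tilde K')$ is a move of smaller depth, and the induction hypothesis applies.
\end{proof}

\subsection{Proofs of Theorem \ref{main} and Corollary \ref{cor}}
\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: an isotopy that leaves room for the cells.} Let $K^0=h(K)$. Let $H_\theta$, $\theta\in[0,1]$, be an isotopy from the identity to $h^{-1}$, with Jacobian $J_\theta$. We may assume that
\begin{equation}\label{jac}
J_\theta=\bar J_\theta:=1-\theta+\theta J_1 .
\end{equation}
Indeed, following Moser \cite{Mo}, solve $\Delta u_\theta=\bar J_\theta-J_\theta$ with the Neumann condition. Let $k_\theta$ be the time-one map of the field $\nabla u_\theta/((1-t)\bar J_\theta+tJ_\theta)$. Then $k_0=k_1=\mathrm{id}$, and $H_\theta\circ k_\theta$ has Jacobian $\bar J_\theta$.

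Define $\rho_\theta$ by
\[
J_\theta\,(\rho_\theta\circ H_\theta)=(1-\theta)N_0+\theta J_1\,(N_1\circ H_1).
\]
By \eqref{jac}, $\rho_\theta$ is a density, with $\rho_0=N_0$ and $\rho_1=N_1$. Moreover,
\begin{equation}\label{const}
\int_{H_\theta(D)}(\rho_\theta-i)=(1-\theta)\int_D(N_0-i)+\theta\int_{H_1(D)}(N_1-i).
\end{equation}
By compatibility, this is independent of $\theta$ when $D=\Omega$, and when $D$ is a side of a face of $K_i^0$.

\emph{Step 2: decomposition into moves.} Let $K^+$ be $K^0$ with a thin outer collar on every face, so that $N_0$ and $N_1\circ H_1$ both realize $K^+$. Then $\rho_\theta\circ H_\theta=i$ on a fixed neighbourhood of $K_i^+$. By uniform continuity, the following hold whenever $|\theta-\theta'|$ is small enough:
\begin{itemize}
\item $H_{\theta'}(K_i^0)\subset H_\theta(K_i^+)\subset Z_i(\rho_{\theta'})$;
\item for each side $D$ of a face of $K_i^0$, $\rho_{\theta'}=i$ on the symmetric difference of $H_\theta(D)$ and $H_{\theta'}(D)$.
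\end{itemize}
By \eqref{const}, $\rho_\theta-\rho_{\theta'}$ has zero integral over $\Omega$ and over each side of each face of $H_\theta(K^0)$. Up to a null set, the complement of a component of $\Omega\setminus H_\theta(K^0)$ is a disjoint union of such sides. Hence $\rho_\theta\equiv_{H_\theta(K^0)}\rho_{\theta'}$.

We change the density one component at a time, attach the collars one at a time, and then use \eqref{forget}. By Proposition \ref{all},
\[
(\rho_\theta,H_\theta(K^0))\to(\rho_{\theta'},H_\theta(K^0))\to(\rho_{\theta'},H_\theta(K^+))\to(\rho_{\theta'},H_{\theta'}(K^0)).
\]
Finitely many such steps give $(N_0,K^0)\to(N_1,K)$. This provides a trajectory $(N,C)$ from $(N_0,C_0)$, of duration $T\in(0,\eps)$, with a bounded control $g$ and the required final density.

\emph{Step 3: the bilinear control.} Set $C_M=C+Me^{-\beta t}$ and $f=g/C_M$. For all large $M$, we have $C_M>0$ and $|f|\le\eps$. Since $\nabla C_M=\nabla C$, the pair $(N,C_M)$ is a weak solution of \eqref{sys}--\eqref{bc} with control $f$ and initial state $(N_0,C_0+M)$.
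\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Assertion (i) combines Theorems \ref{main} and \ref{conv}. For the others we use the disc theorem \cite[Chapter 8]{Hi}: in a connected manifold of dimension at least two, any two ordered families of $n$ disjoint discs are related by a compactly supported isotopy.

In (ii), the inequalities hold for any density of mass $m$ that realizes $K$, and Theorem \ref{conv} gives $Z_i(N_0)\ne\emptyset$. Conversely, the inequalities provide a density $N_1$ of mass $m$ that realizes $K$. The disc theorem provides $h$ with $h(K_i)\subset Z_i(N_0)$. For the inner side of a face, \eqref{mass} reads $0=0$. For the outer side, it follows from the equality of the total masses.

In (iii), let $K_1=\emptyset$, and let $K_0$ be a thin closed tubular neighbourhood of $\bigcup\partial P_j$. Necessity follows from Theorem \ref{conv}, with $P_j'=h(P_j)$. For sufficiency, choose $h$ with $h(P_j)=P_j'$. Choose $N_1$ with mass $m_j$ in each $P_j$, supported away from $K_0$. Theorem \ref{main} gives $N(T)\equiv_KN_1$. So $N(T)$ has exactly the masses $m_j$, and it vanishes near $K_0$ and outside the discs.
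\end{proof}

\section{Conclusion}
For a positive sensitivity with simple zeros, and with a large chemical background allowed, we have determined the smooth compact sets that a bounded local control can empty and saturate. The only constraints are an isotopy condition and the conservation of the enclosed masses. They depend neither on the diffusion coefficient nor on the size or position of $\Omega_c$. For instance, separate colonies lying in disjoint discs can be transferred, without losing any mass, into any disjoint discs large enough to hold them. A colony with connected compact support in $\Omega$ can never be divided between two disjoint discs.

Three questions remain open. We have no estimate of $M_0$, and no description of the attainable patterns for a fixed initial concentration. We construct one controlled solution, and do not prove that it is unique. Finally, Remark \ref{Lp} shows that unbounded controls of finite quadratic cost can change the topology, and we do not know which patterns they attain.

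\end{document}
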